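# A band-by-band probability guarantee for multi-band uncertainty in Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-band uncertainty set of Büsing and D'Andreagiovanni [7] refines the model of Bertsimas and Sim by giving each of several deviation bands its own budget. However, real data can exceed any one of these budgets, so a higher resolution might have to be paid for with a higher risk. In this paper, we determine that risk up to a universal constant. Let $\alpha$ be the largest probability that a single budget is exceeded, which is a binomial tail. We first derive an exact formula for the worst-case probability that a robust solution violates a constraint with independent coefficients. Then we prove that this probability lies between $\alpha$ and $7\alpha$, for any number of bands and coefficients and without symmetry or moment assumptions. Finally, we show that 7 cannot be replaced by 3, although 3 is the exact limiting factor as $\alpha\to0$ for any fixed number $n\ge3$ of coefficients. As a by-product, a sum of i.i.d. random variables exceeds the sum of the upper $\alpha$-quantiles of its order statistics with probability at most $7\alpha$.

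## 1 Introduction

Robust Optimization (RO) returns solutions that remain feasible for all the scenarios of an uncertainty set. To limit the cost of protection, this set usually leaves out many scenarios that can occur. A user of RO therefore needs to know how likely a robust solution is to fail, and how to tune the set so that this risk is acceptable. We refer the reader to [1] for an introduction to RO and to its probabilistic guarantees.

The model of Bertsimas and Sim (BS) [5] came with an answer to both questions. It has a single budget $\Gamma$ on the number of deviating coefficients. For independent, symmetric and bounded deviations, the probability of violating a constraint is bounded by an explicit function of $\Gamma$ and of the number of coefficients.

Building on the histogram model of Bienstock [6], Büsing and D'Andreagiovanni [7] split the range of each coefficient into several bands and bound the number of deviations in each of them. This *multi-band* model can follow skewed distributions closely, and it still has a compact linear robust counterpart. In their experiments, the bounds are derived from a log-normal distribution, and the resulting protection is measured afterwards by simulation. This suggests a question that does not arise with a single budget:

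> *If each band is calibrated separately, so that its budget is exceeded with probability at most $\alpha$, how much protection results? Does the risk add up over the bands?*

With $K$ budgets, the union bound gives $K\alpha$. We will see that the probability of exceeding some budget can indeed be about $K\alpha$. Our main result is that the probability of violating the constraint is nevertheless at most $7\alpha$. Since it can always be as large as $\alpha$, the worst-case risk of a multi-band set is determined, up to a constant factor, by its weakest band.

To our knowledge, no two-sided bound of this kind was available. The closest work is [8], which derives a sample-based upper bound on the probability that an optimal multi-band solution is infeasible. For general convex uncertainty sets, Bertsimas, den Hertog and Pauphilet [3] give a priori upper bounds for sub-Gaussian deviations. It is also well known that an uncertainty set can protect a solution with high probability without containing the data with high probability [1,4]. On the probabilistic side, Fresen [9] bounds sums without moment assumptions by controlling the order statistics simultaneously, which corresponds here to respecting all the budgets at once. Hitczenko and Montgomery-Smith [10] determine the tails of sums of independent variables up to constant factors in both the probability and the threshold. In our setting the threshold is the right-hand side of a constraint, so no factor may be lost in it.

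Our proofs use the dual description of the maximum deviation from [7,8] and an estimate for log-concave tails due to Pinelis [12], in the form used by Bentkus [2]. Together these give a bound in terms of the probability of *reaching* a budget. That probability can be of order $\sqrt\alpha$ or larger. The new step is an induction that deals with the outcomes in which a budget is met exactly.

**Contributions and Outline.** Our main contributions are:

1. an exact formula for the worst-case violation probability of a multi-band set;
2. a proof that this probability lies in $[\alpha,7\alpha]$, and a resulting quantile inequality for sums of arbitrary independent random variables;
3. a proof that the best universal factor is larger than 3, while the factor tends to 3 as $\alpha\to0$ for fixed $n\ge3$;
4. a band-by-band calibration rule that is optimal up to the factor 7 in the risk level.

We derive the formula in Section 2 and prove the main bound in Section 3. Section 4 deals with sharpness and calibration.

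### 1.1 Model and Notation

We consider one uncertain constraint
$$\sum_{j\in J}(\bar a_j+\delta_j)\,x_j\le b,\qquad x\ge0,$$
where $J=\{1,\dots,n\}$, $\bar a_j$ is the nominal value of coefficient $j$ and $\delta_j$ is its deviation.

We number the bands $0,1,\dots,K$ in increasing order, with $K\ge1$. For coefficient $j$, their upper ends are real numbers $d_j^0\le d_j^1\le\dots\le d_j^K$, of any sign. Each band has integer bounds $0\le l_k\le u_k\le n$, with $\sum_kl_k\le n\le\sum_ku_k$. An assignment $\sigma:J\to\{0,\dots,K\}$ is *admissible* if $l_k\le|\sigma^{-1}(k)|\le u_k$ for all $k$. A solution $x\ge0$ is *robust* if
$$\sum_{j\in J}\bar a_jx_j+DEV(x)\le b,\qquad\text{where}\quad DEV(x)=\max_{\sigma\text{ admissible}}\ \sum_{j\in J}d_j^{\sigma(j)}x_j .$$
In [7] the band ends increase strictly, and one nominal band has $d_j^k=0$ and $u_k=n$. Our upper bounds do not need these conventions, and the instances proving our lower bounds can be chosen to satisfy them.

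The *budget* of band $k$ is
$$\Gamma_k=\min\Big\{\sum_{h\ge k}u_h,\ \ n-\sum_{h<k}l_h\Big\},$$
so that $n=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_{K+1}=0$. An admissible assignment puts at most $\Gamma_k$ coefficients in band $k$ or higher. When $k$ increases by one, the two terms of the minimum decrease by $u_k$ and $l_k$. Hence $\theta_k=\Gamma_k-\Gamma_{k+1}$ lies in $[l_k,u_k]$, and every assignment with exactly $\theta_k$ coefficients in each band $k$ is admissible. The vector $\theta$ is the *profile* introduced in [8].

The information about the data is a cumulative histogram $1\ge p_1\ge\dots\ge p_K\ge0$. We assume that
$$\delta_1,\dots,\delta_n\text{ are independent},\qquad \delta_j\le d_j^K,\qquad P(\delta_j>d_j^{k-1})\le p_k\quad(j\in J,\ 1\le k\le K).\tag{H}$$

We remark that (H) does not require identical distributions. The band ends depend on $j$, so they can be placed at the quantiles of each coefficient. Unbounded deviations are covered by a last band with $u_K=0$ and $d_j^K=+\infty$. Indeed, $DEV(x)$ then does not depend on $d_j^K$, and we can apply our upper bounds to $\min\{\delta_j,M\}$ and let $M\to\infty$.

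Fix $n$, the bounds $l,u$ and the histogram $p$. The *violation probability* is
$$V=\sup\ P\Big(\sum_{j\in J}(\bar a_j+\delta_j)x_j>b\Big),$$
where the supremum is over all data $\bar a,b,d$, all robust solutions $x$ and all distributions satisfying (H). It is the best guarantee that can be given from $n,l,u,p$ alone. We compare it with the *single-band risk*
$$\alpha=\max_{1\le k\le K}P\big(\mathrm{Bin}(n,p_k)>\Gamma_k\big).$$

Throughout, $U_1,\dots,U_n$ are independent uniform points of $[0,1]$, with order statistics $U_{(1)}<\dots<U_{(n)}$, and $N(t)=|\{j:U_j\le t\}|$. We write $Z^+=\max\{Z,0\}$, $Z^-=\max\{-Z,0\}$ and $E[Z;B]=E[Z\mathbf 1_B]$.

## 2 An Exact Formula for the Violation Probability

We first show that a violation can always be detected from the band counts. Let $\xi_j=\min\{k:\delta_j\le d_j^k\}$ be the band of coefficient $j$, and let $T_k=|\{j:\xi_j\ge k\}|$.

**Proposition 1.** *For every $x\ge0$ there is a vector $\lambda\in\mathbb R_+^K$ such that every realization $\delta\le d^K$ satisfies*
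$$\sum_{j\in J}\delta_jx_j-DEV(x)\ \le\ \sum_{k=1}^K\lambda_k(T_k-\Gamma_k).$$

*Proof.* Maximizing $\sum_jd_j^{\sigma(j)}x_j$ over the assignments with profile $\theta$ is a transportation problem, and its value is at most $DEV(x)$. By integrality and strong duality, as in [7,8], there are $w\in\mathbb R^{K+1}$ and $z\in\mathbb R^n$ with
$$w_k+z_j\ge d_j^kx_j\quad\text{for all }j,k,\qquad\qquad\sum_k\theta_kw_k+\sum_jz_j\le DEV(x).$$
Both properties persist if we lower each $w_k$ to $\max_j(d_j^kx_j-z_j)$. Since $x\ge0$, we then have $\lambda_k:=w_k-w_{k-1}\ge0$. Now
$$\sum_j\delta_jx_j\le\sum_j(w_{\xi_j}+z_j)\le DEV(x)+\sum_jw_{\xi_j}-\sum_k\theta_kw_k .$$
Finally, $\sum_jw_{\xi_j}=nw_0+\sum_{k\ge1}\lambda_kT_k$ and $\sum_k\theta_kw_k=nw_0+\sum_{k\ge1}\lambda_k\Gamma_k$. ∎

In the worst case, this estimate loses nothing.

**Theorem 1.** *The violation probability is*
$$V=\max_{\lambda\in\mathbb R_+^K}\ P\Big(\sum_{k=1}^K\lambda_k\big(N(p_k)-\Gamma_k\big)>0\Big).\tag{1}$$
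*In particular, $V\ge\alpha$.*

*Proof.* By independence, we can realize the bands so that $\xi_j\ge k$ if and only if $U_j\le P(\xi_j\ge k)$. By (H), we then have $T_k\le N(p_k)$ for all $k$. If a robust $x$ violates the constraint, then $\sum_j\delta_jx_j>DEV(x)$. Proposition 1 thus gives the inequality "$\le$".

The vector $(N(p_k))_k$ takes finitely many values. Hence the maximum in (1) is attained, and a small perturbation of $\lambda$ cannot shrink the event. So there is a maximizer with all $\lambda_k>0$. Put
$$d_j^k=c+\lambda_1+\dots+\lambda_k,\qquad \xi_j=|\{k:U_j\le p_k\}|,\qquad \delta_j=d_j^{\xi_j}.$$
The constant $c$ is arbitrary, and can be chosen so that the nominal band ends at $0$. These deviations satisfy (H). For $x=(1,\dots,1)$ we have
$$DEV(x)=nc+\sum_k\lambda_k\Gamma_k,\qquad\sum_j\delta_jx_j=nc+\sum_k\lambda_kN(p_k).$$
With $b=\sum_j\bar a_j+DEV(x)$, the solution $x$ is robust and fails exactly on the event in (1). This proves (1). Taking unit vectors $\lambda$ in (1) gives $V\ge\alpha$. ∎

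## 3 A Bound Independent of the Number of Bands

In this section, we prove that $V\le7\alpha$. By (1) this is clear for $\alpha\in\{0,1\}$, so let $0<\alpha<1$.

We start by identifying the worst multi-band set for given $n$ and $\alpha$. Define $0<t_1<\dots<t_n<1$ by
$$P\big(N(t_r)\ge r\big)=\alpha,\qquad r=1,\dots,n.\tag{2}$$
Equivalently, $t_r$ is the $\alpha$-quantile of $U_{(r)}$. Put
$$Z_r=N(t_r)-(r-1),\qquad C_r=\{Z_r\ge1\},\qquad v_n(\alpha)=\max_{\lambda\in\mathbb R^n_+}P\Big(\sum_{r=1}^n\lambda_rZ_r>0\Big).$$
Each event $C_r$ has probability $\alpha$.

If $\Gamma_k=n$, the $k$-th term in (1) is never positive. If $\Gamma_k=r-1<n$, the definition of $\alpha$ gives $p_k\le t_r$, and so $N(p_k)-\Gamma_k\le Z_r$. Therefore
$$V\le v_n(\alpha).\tag{3}$$
Equality holds for the *finest set*. This set has $K=n$, $l_k=u_k=1$ for $k<n$, $l_n=u_n=0$ and $p_k=t_{n+1-k}$, so that $\Gamma_k=n-k$.

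To bound $v_n(\alpha)$, we will find an index $s$ such that $Z_s$ has positive mean on the violation event. The part of the event where $Z_s\ne0$ then has probability $O(\alpha)$. On the remaining part we fix $Z_s=0$ and repeat. The key point is that fixing $Z_s=0$ at least halves the probability of every other event $C_r$, with the single exception of $C_{s-1}$. The contributions of successive rounds therefore decrease geometrically.

We need two lemmas. For a bounded integer random variable $Z$, let
$$\Psi(Z)=\inf_{h=1,2,\dots}\frac{E(Z+h)^+}{h}.$$
For every event $B$,
$$E[Z;B]>0\quad\Longrightarrow\quad P(B)\le\Psi(Z),\tag{4}$$
because $hP(B)\le E[Z+h;B]\le E(Z+h)^+$. Part (a) of the first lemma is the estimate of [12,2]. We include its short proof.

**Lemma 1.** *Let $Z=\mathrm{Bin}(m,q)-g$, with $0<q<1$ and an integer $1\le g\le m-1$. Then:*

*(a) $\Psi(Z)\le e\,P(Z\ge0)$;*

*(b) $\Psi(Z)\le6\,P(Z\ge1)$ or $EZ^+\le\frac43P(Z\ge1)$.*

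*Proof.* Let $G(i)=P(Z\ge i)$ and $\rho=G(1)/G(0)\in(0,1)$. Binomial tails are log-concave on the integers [2, Lemma 4.1], so $G(i)\le G(0)\rho^i$ for all $i\in\mathbb Z$. Since $E(Z+h)^+=\sum_{i\ge1-h}G(i)$, we get
$$\Psi(Z)\le\frac{G(0)}{h\rho^{h-1}(1-\rho)}\qquad(h=1,2,\dots).\tag{5}$$

(a) Choose $h$ with $\frac{h-1}h\le\rho\le\frac h{h+1}$. On this interval the denominator in (5) decreases in $\rho$. It is thus at least $(\frac h{h+1})^h\ge1/e$.

(b) If $\rho\ge\frac12$, part (a) gives $\Psi(Z)\le2e\,G(1)\le6G(1)$. If $\frac14\le\rho\le\frac12$, then (5) with $h=1$ gives $\Psi(Z)\le\frac{G(1)}{\rho(1-\rho)}\le\frac{16}3G(1)$. If $\rho\le\frac14$, then $EZ^+=\sum_{i\ge1}G(i)\le\frac{G(1)}{1-\rho}\le\frac43G(1)$. ∎

Put $t_{n+1}=1$, so that $Z_{n+1}=0$. A *pinned set* is a set $R\subseteq\{1,\dots,n+1\}$ containing $1$ and $n+1$. We associate with it the event
$$A_R=\{Z_r=0\text{ for all }r\in R\},$$
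which has positive probability. Two consecutive elements $r'<r''$ of $R$ define a *block* $(t_{r'},t_{r''}]$. Given $A_R$, this block contains exactly the points $U_{(r')},\dots,U_{(r''-1)}$. As a set, they are distributed as $r''-r'$ independent uniform points of the block, and different blocks are independent.

For $s\notin R$, let $s^-<s<s^+$ be the neighbours of $s$ in $R$. Given $A_R$,
$$Z_s\ \text{ is distributed as }\ \mathrm{Bin}(s^+-s^-,q)-(s-s^-)\quad\text{for some }0<q<1.\tag{6}$$
In particular, Lemma 1 applies to this conditional distribution, and $Z_s\le s^+-s$ on $A_R$.

**Lemma 2.** *Let $R$ be a pinned set, and let $r,s\in\{1,\dots,n\}\setminus R$ with $r\notin\{s-1,s\}$. Then*
$$P(Z_s=0\mid C_r\cap A_R)\le\begin{cases}1/2&\text{if }s^+=s+1,\\ 4/9&\text{if }s^+\ge s+2.\end{cases}$$

*Proof.* For integers $g,f\ge1$, the probability of $g$ successes and $f$ failures in $g+f$ i.i.d. trials is at most
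$$M(g,f)=\binom{g+f}g\frac{g^gf^f}{(g+f)^{g+f}} .$$
The function $M$ is symmetric, and it decreases in each argument because
$$\frac{M(g,f+1)}{M(g,f)}=\frac{(1+1/f)^f}{(1+1/(g+f))^{g+f}}<1 .$$
Hence $M(g,f)\le M(1,1)=\frac12$, and $M(g,f)\le M(1,2)=\frac49$ if $f\ge2$.

We condition on $A_R$. In each of the following cases, we express $\{Z_s=0\}$ as such an event, with $g\ge1$ and $f\ge\min\{2,s^+-s\}$.

1. *$r<s^-$ or $r>s^+$.* Then $C_r$ and $Z_s$ depend on different blocks and are independent. By (6), we can take $g=s-s^-$ and $f=s^+-s$.

2. *$s<r<s^+$.* Condition further on $Z_r=z$, where $z\ge1$. The interval $(t_{s^-},t_r]$ then contains $r-s^-+z$ independent uniform points. We have $Z_s=0$ if and only if exactly $g=s-s^-$ of them are at most $t_s$. Here $f=r-s+z\ge2$.

3. *$s^-<r\le s-2$.* Since $C_r=\{U_{(r)}\le t_r\}$, we condition further on $U_{(r)}=\tau$, where $\tau\le t_r$. The interval $(\tau,t_{s^+}]$ then contains $s^+-1-r$ independent uniform points. We have $Z_s=0$ if and only if exactly $g=s-1-r\ge1$ of them are at most $t_s$. Here $f=s^+-s$.

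Averaging over $z$ in case 2 and over $\tau$ in case 3 completes the proof. ∎

We can now carry out the induction.

**Proposition 2.** *Let $R$ be a pinned set, $D\subseteq\{1,\dots,n\}\setminus R$ and $\lambda\in\mathbb R_+^D$. Let $\beta\ge0$ satisfy $P(C_r\cap A_R)\le\beta$ for all $r\in D$. Then the event*
$$B=A_R\cap\Big\{\sum_{r\in D}\lambda_rZ_r>0\Big\}$$
*has probability at most $6\beta$.*

*Proof.* We use induction on $|D|$, for all $R,\lambda,\beta$ simultaneously. If $D=\emptyset$, then $B=\emptyset$. Otherwise, we may assume $P(B)>0$. Then $\sum_{r\in D}\lambda_rE[Z_r;B]>0$, so some $s\in D$ satisfies
$$E[Z_s;B]>0.\tag{7}$$

We apply Lemma 1(b) to $Z_s$ under $P(\cdot\mid A_R)$. If the first alternative holds, then (4) gives $P(B)\le6P(C_s\cap A_R)\le6\beta$, and we are done. We may therefore assume
$$\mu:=E[Z_s^+;A_R]\le\tfrac43\beta .$$
If $s^+=s+1$, then $Z_s\le1$ on $A_R$, and we even have $\mu\le\beta$. We split $B$ into four parts.

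1. *The part where $Z_s\ge1$.* It is contained in $C_s\cap A_R$, so its probability is at most $\beta$.

2. *The part where $Z_s\le-1$.* By (7), its probability is at most $E[Z_s^-;B]\le E[Z_s^+;B]\le\mu$.

3. *If $s-1\in D$, the part where $Z_s=0$ and $Z_{s-1}\ge1$.* It is contained in $C_{s-1}\cap A_R$, so its probability is at most $\beta$. If $s-1\notin D$, we let this part be empty.

4. *The rest.* Here $Z_s=0$, and also $Z_{s-1}\le0$ if $s-1\in D$. Put $R'=R\cup\{s\}$ and $D'=D\setminus\{s-1,s\}$. This part is contained in $A_{R'}\cap\{\sum_{r\in D'}\lambda_rZ_r>0\}$. Let $\gamma\in\{\frac12,\frac49\}$ be the bound given by Lemma 2. For every $r\in D'$,
$$P(C_r\cap A_{R'})=P(Z_s=0\mid C_r\cap A_R)\,P(C_r\cap A_R)\le\gamma\beta .$$
By the induction hypothesis, this part has probability at most $6\gamma\beta$.

Adding up, $P(B)\le2\beta+\mu+6\gamma\beta$. If $s^+=s+1$, this is at most $(2+1+3)\beta=6\beta$. If $s^+\ge s+2$, it is at most $(2+\frac43+\frac83)\beta=6\beta$. ∎

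Our main result follows.

**Theorem 2.** *For all $n$ and $0<\alpha<1$, we have $v_n(\alpha)\le7\alpha$. Consequently, every multi-band set and every histogram satisfy*
$$\alpha\ \le\ V\ \le\ 7\alpha .$$

*Proof.* Let $R=\{1,n+1\}$. Since $Z_1\ge0$, the event $A_R$ is the complement of $C_1$. Proposition 2 with $D=\{2,\dots,n\}$ and $\beta=\alpha$ gives, for every $\lambda\ge0$,
$$P\Big(\sum_{r=1}^n\lambda_rZ_r>0\Big)\le P(C_1)+6\alpha=7\alpha .$$
The bounds on $V$ follow from (3) and Theorem 1. ∎

Theorem 2 has a consequence that can be stated without reference to RO. For a real random variable $X$ and $0<t<1$, let $Q_X(t)=\min\{y:P(X>y)\le t\}$ be its upper $t$-quantile.

**Corollary 1.** *Let $X_1,\dots,X_n$ be arbitrary independent real random variables, let $0<\alpha<1$, and let $t_1,\dots,t_n$ be given by (2). Then*
$$P\Big(\sum_{j=1}^nX_j>\max_\pi\sum_{j=1}^nQ_{X_j}(t_{\pi(j)})\Big)\le7\alpha,$$
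*where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. In particular, if the $X_j$ are identically distributed and $X_{[r]}$ is the $r$-th largest of them, then*
$$P\Big(\sum_{j=1}^nX_j>\sum_{r=1}^nQ_{X_{[r]}}(\alpha)\Big)\le7\alpha.\tag{8}$$

*Proof.* Apply Theorem 2 to the finest set, with $x=(1,\dots,1)$, $\delta_j=X_j$, $d_j^k=Q_{X_j}(t_{n-k})$ for $k<n$, and $d_j^n=+\infty$. Assumption (H) holds, and $DEV(x)$ is the stated maximum. In the identically distributed case, (2) shows that $P(X_{[r]}>y)\le\alpha$ if and only if $P(X_1>y)\le t_r$. Hence $Q_{X_{[r]}}(\alpha)=Q_{X_1}(t_r)$. ∎

## 4 Sharpness and Calibration

In this section, we study how large $V/\alpha$ can really be, and we turn Theorem 2 into a rule for choosing the bounds.

**The Best Factor.** When $\alpha$ is small, an instance can collect the risks of three bands, but essentially no more.

**Theorem 3.** *For every fixed $n\ge3$, we have $\lim_{\alpha\to0}v_n(\alpha)/\alpha=3$. For every fixed $n\ge4$, we have $v_n(\alpha)>3\alpha$ for all sufficiently small $\alpha$.*

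*Proof.* All asymptotics are for fixed $n$ and $\alpha\to0$. Put $t_0=0$. By (2), $t_r\to0$ and $\binom nrt_r^r=(1+o(1))\alpha$. In particular, $t_{r-1}=o(t_r)$.

Let $C_r^*\subseteq C_r$ be the event that exactly $r$ points lie in $(t_{r-1},t_r]$ and all the others exceed $t_n$. These events are disjoint, and
$$P(C_r^*)=\binom nr(t_r-t_{r-1})^r(1-t_n)^{n-r}=(1-o(1))\alpha.\tag{9}$$

*Upper bound.* On $C_r^*$, the vector $(Z_1,\dots,Z_n)$ equals a constant vector $z^r$, with $z_s^r=1-s$ for $s<r$ and $z^r_s=r-s+1$ for $s\ge r$. Let $r\ge2$. Then $z_1^r=0$. For $s\ge2$, the entry $z_s^r$ equals $1$ if $r=s$, equals $0$ if $r=s-1$, and is at most $-1$ otherwise. The sum of any three distinct vectors among $z^2,\dots,z^n$ is therefore componentwise nonpositive.

It follows that, for any $\lambda\ge0$, the event $\{\sum_s\lambda_sZ_s>0\}$ meets at most two of $C_2^*,\dots,C_n^*$. This event is also contained in $\bigcup_rC_r$. By (9),
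$$v_n(\alpha)\le3\alpha+\sum_rP(C_r\setminus C_r^*)=(3+o(1))\alpha .$$

*Lower bound.* Give $Z_1,Z_n,Z_{n-1},Z_{n-2}$ the weights $(n+1)^3,(n+1)^2,n+1,1$, omitting the last term if $n=3$. All other weights are zero. Since $|Z_r|\le n$, the weighted sum has the sign of its first nonzero term. We have $Z_1=0$ outside $C_1$, and $Z_n\ge0$ on $C_{n-1}$. So the sum is positive on $C_1\cup C_{n-1}\cup C_n$. By (9), this union has probability $(3-o(1))\alpha$, which proves the first claim.

Now let $n\ge4$. The sum is also positive on the event
$$F=\{N(t_1)=0,\ N(t_{n-2})=N(t_{n-1})=n-2,\ N(t_n)=n-1\},$$
which is disjoint from $C_1\cup C_{n-1}\cup C_n$. We have
$$P(F)=n(n-1)(t_{n-2}-t_1)^{n-2}(t_n-t_{n-1})(1-t_n)=(2+o(1))\,\alpha t_n .$$
The overlaps satisfy
$$P(C_{n-1}\cap C_n)\le n\,t_{n-1}^{n-1}t_n=(1+o(1))\,\alpha t_n,$$
$$P\big(C_1\cap(C_{n-1}\cup C_n)\big)\le n(n-1)\,t_1t_n^{n-2}=o(\alpha t_n).$$
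Hence $v_n(\alpha)\ge3\alpha+(1-o(1))\alpha t_n$, which proves the second claim. ∎

The best universal factor in Theorem 2 thus lies in $(3,7]$. The same is true for (8), since the worst case in Theorem 1 has identically distributed deviations.

The finest set also shows why two simpler approaches cannot prove Theorem 2. First, by (9), some budget is exceeded with probability $(n-o(1))\alpha$. An argument that requires the data to respect all the budgets must therefore lose the full factor $K=n$.

Second, the marginal distributions of the counts are not enough. The probability $P(Z_r=0)$ is of order $\alpha^{1-1/r}$, and so exceeds $n\alpha$ for small $\alpha$. We can thus couple variables with the same marginals as the $Z_r$ so that, on each of $n$ disjoint events of probability $\alpha$, one is positive and all the others vanish. Their sum is then positive with probability at least $n\alpha$.

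**Well-Populated Bands.** Theorem 3 concerns rarely visited bands. When the two extreme bands are visited often, a standard normal approximation shows that $V$ is close to the lower bound $\alpha$, uniformly in $K$.

**Proposition 3.** *Let $\varpi=\min\{p_K,1-p_1\}>0$ and $\eta=(2n\varpi)^{-1/2}$. If $\alpha+\eta\le\frac12$, then $V\le\alpha+2\eta$.*

*Proof.* In (1), normalize $\sum_k\lambda_k=1$. Then $\sum_k\lambda_kN(p_k)$ is a sum of $n$ independent copies of $W=\sum_k\lambda_k\mathbf 1\{U_1\le p_k\}\in[0,1]$. The variable $W$ takes each of the values $0$ and $1$ with probability at least $\varpi$. Hence its variance satisfies $\sigma_\lambda^2\ge\varpi/2$. Moreover, $E|W-EW|^3\le\sigma_\lambda^2$.

The Berry–Esseen inequality for i.i.d. summands holds with constant $\frac12$ [13]. So the probability in (1) is within $1/(2\sigma_\lambda\sqrt n)\le\eta$ of $1-\Phi(\zeta_\lambda)$, where $\Phi$ is the standard normal distribution function and
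$$\zeta_\lambda=\frac{\sum_k\lambda_k(\Gamma_k-np_k)}{\sigma_\lambda\sqrt n}.$$
For each unit vector $e_k$, this gives $\zeta_{e_k}\ge\zeta:=\Phi^{-1}(1-\alpha-\eta)\ge0$. Since $\sigma_\lambda\le\sum_k\lambda_k\sigma_{e_k}$, we get $\zeta_\lambda\ge\zeta$ for all $\lambda$. Thus $V\le1-\Phi(\zeta)+\eta=\alpha+2\eta$. ∎

**Choosing the Bounds.** For a target risk $0<\varepsilon<1$, let $\Gamma_k(\varepsilon)$ be the smallest integer $\Gamma$ with $P(\mathrm{Bin}(n,p_k)>\Gamma)\le\varepsilon$. Theorem 2 immediately gives the following rule.

**Corollary 2.** *For $V\le\varepsilon$, it is necessary that $\Gamma_k\ge\Gamma_k(\varepsilon)$ for all $1\le k\le K$, and it is sufficient that $\Gamma_k\ge\Gamma_k(\varepsilon/7)$ for all $1\le k\le K$.*

The budgets $\Gamma_k=\Gamma_k(\varepsilon/7)$ are realized by $l_k=u_k=\Gamma_k-\Gamma_{k+1}$. Since these lower bounds sum to $n$, the upper bound of the nominal band can be raised to $n$ without any effect. The compact counterpart and the separation algorithm of [7] then apply unchanged.

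Each budget depends only on $n$, $\varepsilon$ and its own $p_k$. Refining the histogram therefore never forces the existing budgets to grow, whereas the union bound requires $\Gamma_k(\varepsilon/K)$. For several constraints with single-band risks $\alpha_i$, a robust solution is feasible with probability at least $1-7\sum_i\alpha_i$, whatever the dependence between the rows. Under (H), this is an a priori bound on the protection that is estimated by simulation in [7].

**Pooled Histograms.** Sometimes the histogram is known only on average over the coefficients. A guarantee independent of $K$ remains available, in terms of the probability of reaching a budget. Let $\kappa$ be the smallest index with $\Gamma_\kappa=0$, and put $p_{K+1}=0$.

**Proposition 4.** *Suppose that the last condition of (H) is weakened to $\frac1n\sum_jP(\delta_j>d_j^{k-1})\le p_k$ for $1\le k\le K$. Then a robust solution violates the constraint with probability at most*
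$$np_\kappa+e\max_{k:\ 0<\Gamma_k<n}P\big(\mathrm{Bin}(n,p_k)\ge\Gamma_k\big),$$
*where an empty maximum is $0$.*

*Proof.* We have $P(T_\kappa>0)\le np_\kappa$. Let $B$ be the event that the constraint is violated and $T_\kappa=0$, and assume $P(B)>0$. By Proposition 1, $E[T_k-\Gamma_k;B]>0$ for some $k$. This forces $0<\Gamma_k<n$ and $p_k>0$. The claim is trivial if $p_k=1$, so let $p_k<1$.

By Hoeffding's theorem [11], a sum $T$ of $n$ independent Bernoulli variables satisfies $E\varphi(T)\le E\varphi(\mathrm{Bin}(n,ET/n))$ for every convex $\varphi$. We apply it to $T_k$ and the nondecreasing convex functions $\varphi(y)=(y-\Gamma_k+h)^+$. Together with (4) and $ET_k\le np_k$, this gives
$$P(B)\le\Psi(T_k-\Gamma_k)\le\Psi\big(\mathrm{Bin}(n,p_k)-\Gamma_k\big).$$
Lemma 1(a) completes the proof. ∎

When (H) holds, Theorem 2 can be much stronger. For example, a band with $n=100$, $p_k=0.001$ and $\Gamma_k=1$ reaches its budget with probability about $0.095$, but exceeds it with probability below $0.005$.

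## 5 Conclusions and Future Work

We determined the worst-case violation probability of the multi-band model with independent deviations up to a factor 7. It is governed by the weakest band, so the bands can be calibrated one at a time at a level that does not depend on their number. The result concerns the worst instance, and a particular solution may be much better protected. For $K\le6$, the elementary bound $K\alpha$ remains smaller than $7\alpha$.

We have not determined the best universal factor, which lies in $(3,7]$. We also do not know whether $\sup_nv_n(\alpha)/\alpha$ tends to 3 as $\alpha\to0$, or whether a bound of order $\alpha$ holds for pooled histograms. On the practical side, it would be useful to measure the price of robustness of the calibration rule on network design instances.

## References

1. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: *Robust Optimization*. Princeton University Press (2009)
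2. Bentkus, V.: On Hoeffding's inequalities. Ann. Probab. 32, 1650–1673 (2004)
3. Bertsimas, D., den Hertog, D., Pauphilet, J.: Probabilistic guarantees in robust optimization. SIAM J. Optim. 31, 2893–2920 (2021)
4. Bertsimas, D., Gupta, V., Kallus, N.: Data-driven robust optimization. Math. Program. 167, 235–292 (2018)
5. Bertsimas, D., Sim, M.: The price of robustness. Oper. Res. 52, 35–53 (2004)
6. Bienstock, D.: Histogram models for robust portfolio optimization. J. Comput. Finance 11, 1–64 (2007)
7. Büsing, C., D'Andreagiovanni, F.: New results about multi-band uncertainty in Robust Optimization. In: Proc. SEA 2012. Revised version: arXiv:1208.6322
8. Büsing, C., D'Andreagiovanni, F.: Robust Optimization under multi-band uncertainty – Part I: Theory. arXiv:1301.2734 (2013)
9. Fresen, D.J.: Moment free deviation inequalities for linear combinations of independent random variables with power-type tails. arXiv:2207.01867 (2022)
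10. Hitczenko, P., Montgomery-Smith, S.: Measuring the magnitude of sums of independent random variables. Ann. Probab. 29, 447–466 (2001)
11. Hoeffding, W.: On the distribution of the number of successes in independent trials. Ann. Math. Statist. 27, 713–721 (1956)
12. Pinelis, I.: Fractional sums and integrals of $r$-concave tails and applications to comparison probability inequalities. Contemp. Math. 234, 149–168 (1999)
13. Shevtsova, I.: On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554 (2011)
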